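\documentclass[english]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\defn}{\coloneqq}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Pdata}{p_{\mathsf{data}}}
\newcommand{\oa}{\overline{\alpha}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\ctr}{\mathsf{ctr}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\rd}{\mathrm{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A sharp theory for consistency training\\ with robust losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consistency models turn noise into data with one network evaluation, and they can be trained by regression without a teacher. Convergence guarantees for this regression concern the squared loss, whereas leading implementations use pseudo-Huber or adaptively weighted losses. This paper determines what such losses learn when every regression is solved exactly at the population level. With $T$ steps and robustness parameter $c$, training recovers every bounded target if and only if $cT\to\infty$, and the worst-case bias has order $\min\{1,(cT)^{-2}\}$. High dimension does not in general remove the bias. For two unit-variance Gaussians at a large distance $D$ in $\real^d$, the pseudo-Huber loss reproduces unequal mixture weights if and only if $cT+\sqrt d\gg D^2$. When $cT+\sqrt d\ll D^2$, a mode of weight $w<1/2$ is generated with limiting probability $Q\big(\sqrt{2\log((1-w)/w)}\big)$, where $Q$ is the Gaussian tail function. Thus $10\%$ of the data becomes $1.8\%$ of the samples. Finally, we exhibit targets on which every loss obeying the triangle inequality collapses almost all samples onto a single point of vanishing mass.
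\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Diffusion models \citep{ho2020,song2021} produce a sample by following a long path from noise to data, with one network evaluation per step. Consistency models \citep{song2023} learn the map from any point of this path to its endpoint, so that a single evaluation suffices. In \emph{consistency training}, the map is learned from data alone. One forms two noisy copies of a data point with the same Gaussian vector, and regresses the prediction at the noisier copy onto the prediction at the cleaner one.

The loss used in this regression has a large effect on sample quality. \citet{song2024} obtained substantial gains with the pseudo-Huber loss $\sqrt{\|a-b\|_2^2+c^2}-c$. Later methods keep the underlying idea, which is to downweight examples with large residuals. It appears as adaptive weighting in \citet{geng2025a} and in MeanFlow \citep{geng2025b}, and as tangent normalization in \citet{lu2025}. These devices are usually motivated by variance reduction and stability.

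The theory has developed along a different line. \citet{li2024} formulated consistency training as a sequence of $T$ regressions and bounded its Wasserstein error for the squared loss. Their argument relies on each regression returning a conditional mean. A robust loss returns something closer to a conditional median. Moreover, it is applied to the outputs of the model being trained, so the bias of one stage depends on all earlier stages. It has not been known when these biases disappear, or what distribution is generated when they persist.

\paragraph{An overview of our contributions.}
We study the iterative scheme of \citet{li2024} with a general loss and with no estimation or approximation error.
\begin{itemize}
\item \emph{A sharp threshold.} For the pseudo-Huber loss and for adaptive weights of every positive exponent, training recovers all bounded targets if and only if $cT\to\infty$. We give matching upper and lower bounds on the bias (Theorem~\ref{thm:threshold}). The scaling $c\asymp1/T$, which corresponds to continuous-time training, is biased.
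\item \emph{A law of mode suppression.} For a mixture of two Gaussians at distance $D$, the frequency of the minority mode is governed by the ratio $(cT+\sqrt d)/D^2$. We find the order of the error for every limiting value of this ratio, and the exact frequency when it vanishes (Theorem~\ref{thm:mixture}). Dimension alone protects the mixture weights only when $D\ll d^{1/4}$.
\item \emph{Complete collapse.} There are targets with well-separated atoms in the unit ball on which every metric loss generates essentially one point, although that point has vanishing mass (Theorem~\ref{thm:collapse}). Taking more steps does not help.
\end{itemize}

\paragraph{Notation.}
We write $W_1(X,Y)$ for the Wasserstein distance of order one between the laws of $X$ and $Y$. The standard normal density is $\varphi$, and $Q(z)\defn\int_z^\infty\varphi$. We set $a_+\defn\max\{a,0\}$. A vector in $\real^d$ is written as $(x_1,x_\perp)$ when its first coordinate plays a special role, and $e_1$ is the first basis vector. Constants denoted by $C$ may change from line to line.

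\section{Preliminaries}

This section recalls the diffusion process and the training procedure, and reviews related results.

\subsection{Diffusion-based generative models}

\paragraph{Forward process.}
Let $X_0\sim\Pdata$ and $Z\sim\mathcal N(0,I_d)$ be independent. Given a schedule $1\ge\oa_1>\dots>\oa_T=0$, put
\begin{align}
X_t\defn\sqrt{\oa_t}\,X_0+\sqrt{1-\oa_t}\,Z,\qquad 1\le t\le T.
\end{align}
The same $Z$ is used at every level, and $X_T=Z$. It is often convenient to rescale. Set $s_t\defn\sqrt{\oa_t/(1-\oa_t)}$. At levels with $s_t<\infty$, define
\begin{align}\label{eq:Y}
Y_t\defn s_tX_0+Z,\qquad\text{so that}\qquad Y_{t-1}=Y_t+(s_{t-1}-s_t)X_0 .
\end{align}
Given $sX_0+Z=y$, the density of $X_0$ with respect to $\Pdata$ is
\begin{align}\label{eq:posterior}
q_s(y)(x)\ \propto\ \exp\big(s\langle x,y\rangle-s^2\|x\|_2^2/2\big).
\end{align}
All conditional expectations below use this version, and are therefore defined at every point.

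\paragraph{Reverse process.}
In these coordinates the probability flow ODE of \citet{song2021} reads
\begin{align}\label{eq:ode}
\frac{\rd y}{\rd s}=m_s(y),\qquad m_s(y)\defn\E[X_0\mid sX_0+Z=y].
\end{align}
Its flow carries the law of $sX_0+Z$ from one value of $s$ to another. Let $\Phi_t$ be the flow map from level $t$ to level $1$, written in the original coordinates. Then $\Phi_t(X_t)$ has the law of $X_1$.

\subsection{Consistency training}

Consistency training aims at $\Phi_t$ by penalizing a discrepancy $\dist$ between predictions at adjacent levels. Our main examples are $\dist(a,b)=\rho_{p,c}(\|a-b\|_2)$, where
\begin{align}\label{eq:loss}
\rho_{p,c}(r)\defn\int_0^r\frac{z\,\rd z}{(z^2+c^2)^p}.
\end{align}
The gradient of this loss is the residual multiplied by the adaptive weight $(\|a-b\|_2^2+c^2)^{-p}$. The choice $p=0$ gives the squared loss, $p=1/2$ gives the pseudo-Huber loss, and $p=1$ gives the default weighting of \citet{geng2025b}. Continuous-time methods apply the weight to a time derivative instead of an increment. Their natural discretization therefore has $c\asymp1/T$.

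Several works bound the sampling error of consistency models in terms of training errors \citep{lyu2024,li2024}. Statistical rates have been obtained for a Wasserstein objective \citep{dou2024}, for self-distillation \citep{yakovlev2026}, and for the unweighted MeanFlow update \citep{wang2026}. The optimization dynamics are studied by \citet{nath2026}.

Less is known about the choice of $\dist$. It is classical that only Bregman losses always return conditional means \citep{banerjee2005}. \citet{song2023} related training to distillation for a fixed smooth loss as the step size vanishes. Closest to our question, \citet{issenhuth2025} showed that the limiting objectives of training and distillation differ, and that their gradients also differ when the loss is not locally quadratic. This compares objectives at a given network, and does not identify the learned distribution. \citet{heilmann2026} study flow matching with the Euclidean distance, whose population velocity is a conditional geometric median. In that setting the regression labels do not depend on the model.

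\paragraph{This paper: iterative training with a general loss.}
Starting from $f_1(x)=x$, we define for $2\le t\le T$
\begin{align}\label{eq:CT}
f_t(x)\in\mathop{\arg\min}_{a\in\real^d}\ \E\big[\dist\big(a,f_{t-1}(X_{t-1})\big)\,\big|\,X_t=x\big],
\end{align}
and we output $f_T(X_T)$. We call $f_{t-1}(X_{t-1})$ the \emph{label} at stage $t$. For the squared loss, \eqref{eq:CT} is the scheme of \citet{li2024} with an unrestricted function class and exact optimization.

\section{A convergence theory for robust consistency training}

\subsection{Assumptions and setup}

The results hold for every measurable choice of minimizers in \eqref{eq:CT}. Multiplying the loss by a positive weight that depends only on $t$ does not change these minimizers. We make no Lipschitz assumption on the learned maps.

\paragraph{Noise schedule.}
Two schedules will be used. The \emph{early-stopped schedule} with parameter $S>0$ is
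\begin{align}\label{eq:sched1}
s_t=(T-t)h,\qquad h=\frac{S}{T-1}.
\end{align}
Here the goal is the law of $X_1$, as in \citet{li2024}; this law does not depend on $T$. The \emph{cosine schedule} is
\begin{align}\label{eq:sched2}
\oa_t=\sin^2\vartheta_t,\qquad \vartheta_t=(T-t)h,\qquad h=\frac{\pi}{2(T-1)},
\end{align}
for which $X_1=X_0$.

\subsection{Main results}

The first result characterizes the consistent members of the family \eqref{eq:loss}.

\begin{theorem}\label{thm:threshold}
Fix $p,S,R>0$. Run \eqref{eq:CT} with the schedule \eqref{eq:sched1} and the loss $\rho_{p,c}$, where $T\ge2$ and $c>0$.
\begin{itemize}
\item[(a)] There is a constant $C$, depending only on $(p,S,R)$, such that in every dimension and for every target with $\|X_0\|_2\le R$,
\begin{align*}
W_1\big(f_T(X_T),X_1\big)\le\E\big\|f_T(X_T)-\Phi_T(X_T)\big\|_2\le C\min\Big\{1,\frac1{(cT)^2}\Big\}+\frac CT .
\end{align*}
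\item[(b)] If $\Pdata$ consists of two atoms of unequal mass, there is a constant $C$, depending only on $(p,S,\Pdata)$, such that
\begin{align*}
W_1\big(f_T(X_T),X_1\big)\ge\frac1C\min\Big\{1,\frac1{(cT)^2}\Big\}-\frac CT .
\end{align*}
\end{itemize}
In particular, if $c=c_T$ and $T\to\infty$, the error vanishes for every bounded target if and only if $c_TT\to\infty$.
\end{theorem}

The proof shows that the residuals are $O(1/T)$ when $cT$ is large. Hence these losses are consistent only in the regime where their adaptive weights become constant.

One might hope that the bias is confined to low dimension, since the norm of a high-dimensional residual tends to concentrate. The next theorem shows how far this reasoning holds. Fix $w\in(0,1/2)$ and consider
\begin{align}\label{eq:mixture}
\Pdata=(1-w)\,\mathcal N(0,I_d)+w\,\mathcal N(De_1,I_d),\qquad d\ge4 .
\end{align}
With $h$ as in \eqref{eq:sched2}, define
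\begin{align}
\widehat w\defn\Prob\big(\langle f_T(X_T),e_1\rangle>D/2\big),\qquad
\kappa\defn\frac{\sqrt{(c/h)^2+d}}{D^2}\asymp\frac{cT+\sqrt d}{D^2}.
\end{align}
Thus $\widehat w$ is the frequency of the minority mode among the samples. For an exact sampler it tends to $w$ as $D\to\infty$.

\begin{theorem}\label{thm:mixture}
Run \eqref{eq:CT} on the target \eqref{eq:mixture} with the schedule \eqref{eq:sched2} and the pseudo-Huber loss $\rho_{1/2,c}$, where $c\ge0$. Let $(d,D,T,c)$ vary so that $D\to\infty$, $T/D\to\infty$ and $\kappa\to\kappa_\star\in[0,\infty]$. Then every limit point $\widehat w_\star$ of $\widehat w$ satisfies
\begin{align}\label{eq:two-sided}
b_w\min\big\{1,\kappa_\star^{-2/3}\big\}\ \le\ w-\widehat w_\star\ \le\ 8\kappa_\star^{-2/3},
\end{align}
where $b_w>0$ depends only on $w$. If $\kappa_\star=0$, then
\begin{align}\label{eq:law}
\widehat w\ \longrightarrow\ Q\bigg(\sqrt{2\log\frac{1-w}{w}}\bigg).
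\end{align}
\end{theorem}

The distortion in \eqref{eq:law} is large even for nearly balanced mixtures:
\begin{center}
\begin{tabular}{lcccc}
\toprule
weight in the data & $49\%$ & $40\%$ & $10\%$ & $1\%$\\
limiting weight in the samples & $38.9\%$ & $18.4\%$ & $1.8\%$ & $0.12\%$\\
\bottomrule
\end{tabular}
\end{center}
When $cT=O(\sqrt d)$, the transition occurs at $D\asymp d^{1/4}$. Modes that differ by a constant in each coordinate have $D\asymp\sqrt d$ and lie well inside the biased regime. For comparison, \citet{song2024} take $c=0.00054\sqrt d$ with up to $1281$ levels of a different schedule, which gives $cT<\sqrt d$.

Here is a heuristic for \eqref{eq:law}. Replace the modes by atoms at $0$ and $1$, and start a particle at $z>0$. A median follows the more likely atom, so the particle stays still until the minority atom becomes more likely. The log-odds of that atom are $\log\frac{w}{1-w}+sz-s^2/2$. They become positive for some $s$ exactly when $z^2/2>\log\frac{1-w}{w}$.

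With many rare modes, the suppression can be nearly total. The last theorem applies to every metric. Examples include the $\ell_1$ loss, the Euclidean distance, and $\rho_{p,0}$ for $1/2\le p<1$.

\begin{theorem}\label{thm:collapse}
Let $n\ge3$ and $\varepsilon\in(0,1)$. Let $v_1,\dots,v_n\in\real^d$ be unit vectors with $\langle v_i,v_j\rangle\le1/\log n$ for $i\ne j$, and put
\begin{align*}
\Pdata=\varepsilon\,\delta_0+\frac{1-\varepsilon}{n}\sum_{i=1}^n\delta_{v_i}.
\end{align*}
Take any schedule with $\oa_1=1$ such that $s_{t-1}-s_t\le1/\sqrt{\log n}$ whenever $s_t<4\sqrt{\log n}$. If $\dist$ is any metric on $\real^d$, then for a universal constant $C$,
\begin{align*}
\Prob\big(f_T(X_T)\ne0\big)\le\frac{C\log\log n}{\varepsilon\sqrt{\log n}} .
\end{align*}
\end{theorem}

Such vectors exist once $d\ge4\log^3n$, by Hoeffding's inequality for normalized random sign vectors. Taking $\log n\asymp d^{1/3}$ and $\varepsilon=d^{-1/12}$, we obtain a point of mass $d^{-1/12}$ that is generated with probability $1-O(d^{-1/12}\log d)$. Both the total variation error and the $W_1$ error are then at least $1-o(1)$, however fine the schedule is.

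We close this section with an outline of the proofs. For Theorem~\ref{thm:threshold}(a), the difficulty is that a vector-valued robust regression is nonlinear and has no comparison principle. One must exclude oscillations of $f_t$ at the scale of one step. We control all derivatives at once in an analytic norm whose radius slowly shrinks, a device borrowed from the abstract Cauchy--Kovalevskaya theorem \citep{nirenberg1972,nishida1977}. For Theorem~\ref{thm:mixture}, symmetry reduces training to a monotone scalar scheme, in which the other $d-1$ coordinates enlarge the parameter $c$. We compare this scheme with explicit barriers for a Hamilton--Jacobi equation, in the manner of \citet{barles1991}. For Theorem~\ref{thm:collapse}, we construct sets on which the label $0$ keeps a strict majority at every stage.

\section{Proof of Theorem~\ref{thm:threshold}}

\subsection{Preliminary properties}

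Put $\lambda\defn h/c$, $\Lambda\defn SR$ and $\sigma\defn(1+S^2)^{-1/2}$. Note that $S/(cT)\le\lambda\le2S/(cT)$. In the coordinates \eqref{eq:Y}, write
\begin{align*}
g_t(y)\defn f_t\big(\sqrt{1-\oa_t}\,y\big),\qquad G_t(y)\defn\Phi_t\big(\sqrt{1-\oa_t}\,y\big),\qquad P_tu(y)\defn\E[u(y+hX_0)\mid Y_t=y].
\end{align*}
Then $g_1(y)=G_1(y)=\sigma y$, and the label at $Y_t=y$ is $g_{t-1}(y+hX_0)$.

If a closed convex set contains all labels, it contains every minimizer. Indeed, projecting an outside point onto the set strictly decreases its distance to each label. We also need three lemmas, which are proved in Appendix~\ref{sec:aux}.

\paragraph{One step of training.}
The first lemma measures the pull of a robust loss towards the majority label. The second shows that the true flow nearly satisfies the squared-loss recursion.

\begin{lemma}\label{lem:two}
Let $p,c,\Delta>0$ and $0<q<1/2$. Every minimizer of $(1-q)\rho_{p,c}(|a|)+q\rho_{p,c}(|\Delta-a|)$ has the form $a=\theta\Delta$, where $\theta\ge0$ and
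\begin{align*}
\frac{\min\{p,1\}}2\,q(1-2q)\frac{\Delta^2}{\Delta^2+c^2}\ \le\ q-\theta\ \le\ pq\frac{\Delta^2}{c^2}.
\end{align*}
\end{lemma}

\begin{lemma}\label{lem:flow}
If $\|X_0\|_2\le R$, there is a constant $C=C(S,R)$ such that for $2\le t\le T$,
\begin{align*}
\|(G_t-P_tG_{t-1})(y)\|_2\le Ch^2(1+\|y\|_2),\qquad \E\|(G_t-P_tG_{t-1})(Y_t)\|_2\le Ch^2 .
\end{align*}
\end{lemma}

\paragraph{Analytic norms.}
Let $u$ be a smooth map from $\real^d$ to a Banach space. Write $\|\nabla^ju\|_\infty$ for the supremum over $\real^d$ of the multilinear operator norm of its $j$th derivative, and set
\begin{align*}
[u]_r\defn\sum_{j\ge0}\frac{r^j}{j!}\|\nabla^ju\|_\infty .
\end{align*}
For $r>0$, the maps with $[u]_r<\infty$ form a Banach space. By Leibniz's rule, $[B(u,v)]_r\le[u]_r[v]_r$ for every bilinear map $B$ of norm at most one. The function $r\mapsto[u]_r$ is convex with derivative $[\nabla u]_r$, so
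\begin{align}\label{eq:convex}
[u]_r+(r'-r)[\nabla u]_r\le[u]_{r'}\qquad(0\le r<r').
\end{align}

\begin{lemma}\label{lem:posterior}
Let $\|X_0\|_2\le R$ and $0\le s\le S$. View $q_s$ in \eqref{eq:posterior} as a map from $\real^d$ to $L^1(\Pdata)$. For $0\le r\le1/(4\Lambda)$,
\begin{align*}
[q_s]_r\le2,\qquad[\nabla q_s]_r\le6\Lambda,\qquad[q_s]_r-1\le6\Lambda r .
\end{align*}
\end{lemma}

\subsection{Main analysis}

\paragraph{Set-up for the upper bound.}
Let $V\defn4Re^{12\Lambda^2}$, and define
\begin{align*}
\Xi(v)\defn\big((1+\lambda^2\|v\|_2^2)^{-p}-1\big)v,\qquad
\eta\defn\sum_{j\ge1}(2j+1)\Big|\binom{-p}{j}\Big|(\lambda V)^{2j}.
\end{align*}
Choose $\lambda_0=\lambda_0(p,S,R)>0$ so that for $\lambda\le\lambda_0$ we have $\lambda V\le1/2$ and
\begin{align}\label{eq:eta}
\eta\le C\lambda^2,\qquad\eta\le\frac18,\qquad8\eta\Lambda e^{6\Lambda^2}\le\frac1{4\Lambda}.
\end{align}
By the observation about convex sets, $\|g_T(y)-\sigma y\|_2\le\sigma\Lambda$. The same bound holds for $G_T$. Part (a) is therefore immediate if $\lambda>\lambda_0$, and we assume $\lambda\le\lambda_0$ from now on.

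Expand $\Xi$ in its power series and apply the product rule for $[\cdot]_r$. Whenever $[v]_r,[v']_r\le V$, this gives
\begin{align}\label{eq:Xi}
[\Xi(v)]_r\le\eta[v]_r,\qquad[\Xi(v)-\Xi(v')]_r\le\eta[v-v']_r,\qquad[\nabla(\Xi(v))]_r\le\eta[\nabla v]_r .
\end{align}
Here $v$ and $v'$ may take values in the space $\mathcal C$ of continuous maps $\operatorname{supp}\Pdata\to\real^d$ with the supremum norm, on which $\Xi$ acts pointwise.

Define radii by
\begin{align*}
r_T=0,\qquad r_{t-1}=r_t+hR(6\Lambda r_t+8\eta).
\end{align*}
Since $(T-1)hR=\Lambda$, we have $r_1\le8\eta\Lambda e^{6\Lambda^2}\le1/(4\Lambda)$. We prove by induction that $g_t$ is smooth and
\begin{align}\label{eq:induction}
[\nabla g_t]_{r_t}\le M_t\defn(1+12\Lambda Rh)^{t-1}\le e^{12\Lambda^2}.
\end{align}
This holds for $t=1$. Suppose it holds for $t-1$, and abbreviate $u=g_{t-1}$, $M=M_{t-1}$, $r=r_t$, $r'=r_{t-1}$ and $q=q_{s_t}$. Since $r'>r$, the number $K\defn[\nabla^2u]_r$ is finite by \eqref{eq:convex}.

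\paragraph{Solving the regression.}
Define $\delta:\real^d\to\mathcal C$ by $\delta(y)(x)\defn(u(y+hx)-u(y))/h$. The mean value inequality, applied to each derivative, gives
\begin{align*}
[\delta]_{r'}\le RM,\qquad[\nabla\delta]_r\le RK .
\end{align*}
Write $\langle q,\delta\rangle\defn\int q\,\delta\,\rd\Pdata$. A point $a=u(y)+hb$ is critical for the objective in \eqref{eq:CT} exactly when
\begin{align}\label{eq:fixed}
b=\langle q,\delta\rangle+\langle q,\Xi(\delta-b)\rangle
\end{align}
holds at $y$. Consider this equation on the ball of functions $[b]_{r'}\le3RM$. There $[\delta-b]_{r'}\le4RM\le V$. By Lemma~\ref{lem:posterior} and \eqref{eq:Xi}, the right-hand side has norm at most $2RM+8\eta RM\le3RM$, and it is $2\eta$-Lipschitz in $b$. Hence it has a fixed point $b$ in this ball.

The same contraction estimate at a single $y$ shows that $b(y)$ is the only solution of \eqref{eq:fixed} of length at most $3RM$. All labels lie within $hRM$ of $u(y)$, and so does every minimizer. It follows that $g_t=u+hb$, that is,
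\begin{align}\label{eq:split}
g_t=P_tg_{t-1}+h\omega,\qquad\omega\defn\langle q,\Xi(\delta-b)\rangle,\qquad\|\omega\|_\infty\le\eta V .
\end{align}

\paragraph{Controlling the derivatives.}
Both $[\nabla b]_r$ and $[\nabla\omega]_r$ are finite, because $r<r'$. Differentiating the definition of $\omega$ and equation \eqref{eq:fixed} yields
\begin{align*}
[\nabla\omega]_r\le24\eta\Lambda RM+2\eta\big(RK+[\nabla b]_r\big),\qquad
[\nabla b]_r\le6\Lambda RM+2RK+[\nabla\omega]_r .
\end{align*}
Since $\eta\le1/8$, these inequalities imply
\begin{align}\label{eq:omega}
[\nabla\omega]_r\le48\eta\Lambda RM+8\eta RK\le6\Lambda RM+8\eta RK .
\end{align}
Next, write
\begin{align*}
\nabla g_t=\big(\nabla u+h\langle q,\nabla\delta\rangle\big)+h\langle\nabla q,\delta\rangle+h\nabla\omega .
\end{align*}
Differentiate the first bracket $j$ times. The terms with no derivative on $q$ add up to the posterior average of $\nabla^{j+1}u(y+hX_0)$, whose norm is at most $\|\nabla^{j+1}u\|_\infty$. The remaining terms contribute at most $h([q]_r-1)RK\le6\Lambda rhRK$ to the norm $[\cdot]_r$. Also $[\langle\nabla q,\delta\rangle]_r\le6\Lambda RM$. Combining these bounds with \eqref{eq:omega} and \eqref{eq:convex}, we obtain
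\begin{align*}
[\nabla g_t]_r\le[\nabla u]_r+hR(6\Lambda r+8\eta)K+12\Lambda RhM\le[\nabla u]_{r'}+12\Lambda RhM\le M_t .
\end{align*}
This proves \eqref{eq:induction}.

Consequently \eqref{eq:split} holds at every stage. Jensen's inequality, Lemma~\ref{lem:flow} and \eqref{eq:eta} now give
\begin{align*}
\E\|(g_t-G_t)(Y_t)\|_2\le\E\|(g_{t-1}-G_{t-1})(Y_{t-1})\|_2+Ch\lambda^2+Ch^2 .
\end{align*}
Summing over $t$ proves part (a).

\paragraph{The lower bound.}
Constants may now depend on $\Pdata$. The recursion is equivariant under translations and rotations, so we may take $X_0=D\xi e_1$ with $D>0$ and $\xi\sim\mathrm{Bernoulli}(w)$, where $w<1/2$. By induction, both labels and the minimizer have component $\sigma y_\perp$ orthogonal to $e_1$. We may therefore fix $y_\perp$ and work in dimension one. Since $m_s$ is nondecreasing, $G_t'\ge\sigma$.

Put $z_0\defn-SD$. Fix $z\le z_0$, and define
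\begin{align*}
I_t\defn[z,z+s_tD]\subset(-\infty,0],\qquad E_t\defn\sup_{I_t}(g_t-G_t).
\end{align*}
Let $y\in I_t$. By \eqref{eq:posterior}, $q\defn\Prob(\xi=1\mid Y_t=y)\le w$. Both $y$ and $y+hD$ lie in $I_{t-1}$, so the two labels satisfy
\begin{align*}
A\defn g_{t-1}(y)\le\overline A\defn G_{t-1}(y)+E_{t-1},\qquad B\defn g_{t-1}(y+hD)\le\overline A+\overline\Delta,
\end{align*}
where $\overline\Delta\defn G_{t-1}(y+hD)-G_{t-1}(y)\ge\sigma Dh$.

If $B-A\le\overline\Delta/2$, then Lemma~\ref{lem:two} gives $g_t(y)\le A+q(B-A)_+\le\overline A+q\overline\Delta/2$. Otherwise $g_t(y)=(1-\theta)A+\theta B\le\overline A+\theta\overline\Delta$, and the same lemma gives $q-\theta\ge C^{-1}q\min\{1,\lambda^2\}$. As $\overline A+q\overline\Delta=P_tG_{t-1}(y)+E_{t-1}$, both cases yield
\begin{align*}
g_t(y)\le P_tG_{t-1}(y)+E_{t-1}-C^{-1}hq\min\{1,\lambda^2\}.
\end{align*}
If $z\ge z_0-1$, then $q$ is bounded below by a positive constant. Applying Lemma~\ref{lem:flow} and summing over $t$, we find that for all $z\le z_0$,
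\begin{align*}
g_T(z)\le G_T(z)+Ch(1+|z|)-C^{-1}\min\{1,\lambda^2\}\,\ind\{z\ge z_0-1\}.
\end{align*}
Finally, test the two laws against the $1$-Lipschitz function $v\mapsto(G_T(z_0)-v)_+$. Since $G_T$ is increasing,
\begin{align*}
W_1\big(g_T(Z),G_T(Z)\big)\ge\E\big[(G_T(Z)-g_T(Z))\ind\{Z\le z_0\}\big]\ge C^{-1}\min\{1,\lambda^2\}-Ch .
\end{align*}
This proves part (b).

\section{Proof of Theorem~\ref{thm:mixture}}

\subsection{Preliminary properties}

All limits in this section are taken along the sequence in the theorem. Put
\begin{align*}
k\defn Dh\to0,\qquad\tau_t\defn D\vartheta_t=(T-t)k,\qquad u_t\defn D\sin\vartheta_t .
\end{align*}
For $\tau\ge0$ and $x\in\real$, define
\begin{align*}
\nu(\tau,x)\defn(1-w)\varphi(x)+w\varphi(x-\tau),\qquad q(\tau,x)\defn\frac{w\varphi(x-\tau)}{\nu(\tau,x)}.
\end{align*}

\paragraph{Reduction to a scalar scheme.}
Write $X_0=D\xi e_1+Z'$, where $\xi\sim\mathrm{Bernoulli}(w)$ and $Z'\sim\mathcal N(0,I_d)$ are independent. The vector $(N,N_\perp)\defn Z'\cos\vartheta_t-Z\sin\vartheta_t$ is standard Gaussian and independent of $(\xi,X_t)$. The addition formulas give
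\begin{align*}
X_{t-1}=X_t\cos h+\big(D\xi e_1\cos\vartheta_t+(N,N_\perp)\big)\sin h .
\end{align*}
Thus, given $X_t=(x,x_\perp)$, the first coordinate of $X_{t-1}$ is
\begin{align}\label{eq:step}
x'=x\cos h+(D\xi\cos\vartheta_t+N)\sin h,\qquad\xi\sim\mathrm{Bernoulli}\big(q(u_t,x)\big).
\end{align}
Introduce
\begin{align*}
\Gamma_t\defn\frac{\sqrt{c^2+(\cos h)^{2t-4}(\sin h)^2\|N_\perp\|_2^2}}{Dk},\qquad
\psi_t(r)\defn\E\bigg[\frac{r}{\sqrt{r^2+\Gamma_t^2}}\bigg].
\end{align*}
The function $\psi_t$ is bounded, odd, strictly increasing, and concave on $[0,\infty)$. For a real random variable $L$, let $\ctr_t(L)$ be the unique root $a$ of $\E\psi_t((L-a)/k)=0$. The functional $\ctr_t$ is order preserving and odd, and it commutes with adding constants. In particular, it sends a symmetric variable to its center of symmetry.

We claim that
\begin{align}\label{eq:scalar}
f_t(x,x_\perp)=\big(Da_t(x),\,(\cos h)^{t-1}x_\perp\big),\qquad a_1(x)=\frac xD,\qquad a_t(x)=\ctr_t\big(a_{t-1}(x')\big),
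\end{align}
and that
\begin{align}\label{eq:global}
(\cos h)^{t-1}\frac xD\ \le\ a_t(x)\ \le\ 1+(\cos h)^{t-1}\frac{x-u_t}{D}.
\end{align}
Both statements hold for $t=1$. Assume them for $t-1$. The label is then integrable and is not supported on a line, so the objective in \eqref{eq:CT} is strictly convex. The objective is also invariant under reflecting the last $d-1$ coordinates through $(\cos h)^{t-1}x_\perp$. This identifies these coordinates of the minimizer, and the first-order condition in the remaining coordinate is \eqref{eq:scalar}. The bounds \eqref{eq:global} follow from the properties of $\ctr_t$, since
\begin{align*}
x'\ge x\cos h+N\sin h,\qquad x'-u_{t-1}\le(x-u_t)\cos h+N\sin h .
\end{align*}

\paragraph{Localization in time.}
The mode is chosen while $\tau_t$ is of constant order; this is the speciation window of \citet{biroli2024}. The next lemma confirms this for the trained maps, whatever the value of $\kappa$. Let $t_M$ be the largest index with $\tau_t\ge M$.

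\begin{lemma}\label{lem:late}
There are numbers $\epsilon_M\to0$ as $M\to\infty$ with the following property. For every large fixed $M$, eventually along the sequence,
\begin{align*}
a_{t_M}(x)\le\epsilon_M\quad\text{for all }x\le M/4,\qquad a_{t_M}(x)\ge1-\epsilon_M\quad\text{for all }x\ge4M/5 .
\end{align*}
\end{lemma}

\paragraph{Comparison with a limiting equation.}
For $q\in[0,1]$ and $\Delta\ge0$, let $H^-(q,\Delta)$ and $H^+(q,\Delta)$ be the smallest and largest minimizers of
\begin{align*}
a\ \mapsto\ (1-q)\sqrt{a^2+\kappa_\star^2}+q\sqrt{(\Delta-a)^2+\kappa_\star^2}.
\end{align*}
If $\kappa_\star=\infty$, set $H^\pm(q,\Delta)\defn q\Delta$. Call a smooth function $\Theta$ on $[0,\infty)\times\real$ \emph{admissible} if $\partial_x\Theta\ge0$ and $\partial_x\Theta$ vanishes for large $|x|$, locally uniformly in $\tau$.

\begin{lemma}\label{lem:compare}
Let $\Theta$ be admissible, and write $q=q(\tau,x)$.
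\begin{itemize}
\item[(i)] Suppose that $\partial_\tau\Theta+H^+(q,\partial_x\Theta)\le0$ everywhere, and that $\Theta(M,x)\ge\ind\{x>M/4\}$ for all $x$ once $M$ is large. Then $\limsup a_T(x)\le\Theta(0,x)$ for every $x$.
\item[(ii)] Suppose that $\partial_\tau\Theta+H^-(q,\partial_x\Theta)\ge0$ everywhere, and that $\Theta(M,x)\le\ind\{x\ge4M/5\}$ for all $x$ once $M$ is large. Then $\liminf a_T(x)\ge\Theta(0,x)$ for every $x$.
\end{itemize}
\end{lemma}

Both lemmas are proved in Appendix~\ref{sec:aux}.

\subsection{Main analysis}

We have $\widehat w=\Prob(a_T(N)>1/2)$ for a standard normal $N$. By Fatou's lemma, pointwise bounds from Lemma~\ref{lem:compare} therefore give bounds on $\widehat w_\star$. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\chi'\le2$.

\paragraph{The exact law.}
Suppose $\kappa_\star=0$, and put $z_\star\defn\sqrt{2\log((1-w)/w)}$. In this case $H^\pm=0$ for $q<1/2$ and $H^\pm=\Delta$ for $q>1/2$, while $H^-\ge0$ always. The sign of $q(\tau,x)-1/2$ is that of $2\tau x-\tau^2-z_\star^2$.

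Let $\delta>0$ and $z+\delta<z_\star$. The function $\Theta=\chi((x-z)/\delta)$ varies only where $q<1/2$. Lemma~\ref{lem:compare}(i) gives $\limsup a_T(z)\le0$.

Now let $z-\delta>z_\star$. Let $y(\tau)$ be the convolution of $\max\{z,\tau\}$ with an even mollifier supported in $[-\delta,\delta]$. Then $y(0)=z$, $y(\tau)\ge\tau$ and $0\le y'\le1$. Moreover, $y'(\tau)>0$ only if $\tau>z_\star$, and for such $\tau$ we have $q(\tau,x)>1/2$ whenever $x\ge y(\tau)$. Thus $\Theta=\chi((x-y(\tau))/\delta)$ satisfies the hypotheses of Lemma~\ref{lem:compare}(ii), and $\liminf a_T(z+\delta)\ge1$.

Together with \eqref{eq:global}, this shows that $a_T(x)\to\ind\{x>z_\star\}$ for every $x\ne z_\star$. This proves \eqref{eq:law}.

\paragraph{The upper bound on the bias.}
Consider the tail function
\begin{align*}
F(\tau,x)\defn(1-w)Q(x)+wQ(x-\tau).
\end{align*}
It satisfies $\partial_xF=-\nu$, $\partial_\tau F=q\nu$ and $F(0,x)=Q(x)$. We may assume $8\kappa_\star^{-2/3}<w$. Take any $\delta$ with $4\kappa_\star^{-2/3}<\delta<w/2$, and put
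\begin{align*}
\Theta(\tau,x)\defn\chi\Big(\frac{w-\delta-F(\tau,x)}\delta\Big)-\frac4{\kappa_\star^2\delta^3}\int_\tau^\infty e^{-v^2/8}\,\rd v .
\end{align*}
The last term is read as zero if $\kappa_\star=\infty$. This function is admissible, and its slope $\Delta\defn\partial_x\Theta$ is at most $2\nu/\delta$. We also have $\nu\le1$ and
\begin{align*}
\min\{q,1-q\}\,\nu\le\min\{\varphi(x),\varphi(x-\tau)\}\le e^{-\tau^2/8}.
\end{align*}
Apply Lemma~\ref{lem:two} with $p=1/2$ and $\kappa_\star$ in place of $c$, exchanging the labels if $q>1/2$. This gives
\begin{align*}
|H^-(q,\Delta)-q\Delta|\le\frac{\min\{q,1-q\}\Delta^3}{2\kappa_\star^2}\le\frac{4e^{-\tau^2/8}}{\kappa_\star^2\delta^3}=\partial_\tau\Theta+q\Delta .
\end{align*}
(For $q=1/2$ the left-hand side vanishes by symmetry.) Hence $\partial_\tau\Theta+H^-\ge0$.

If $\Theta(M,x)>0$, then $Q(x-M)<1-\delta/w$, which forces $x\ge4M/5$ when $M$ is large. Thus Lemma~\ref{lem:compare}(ii) applies. Whenever $Q(x)\le w-2\delta$, it gives $\liminf a_T(x)\ge1-\sqrt{2\pi}/16>1/2$. Therefore $\widehat w_\star\ge w-2\delta$. Letting $\delta\downarrow4\kappa_\star^{-2/3}$ proves the upper bound in \eqref{eq:two-sided}.

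\paragraph{The lower bound on the bias.}
The true flow separates the two modes along the curve $F=w$. The key observation is that the majority mode is the more likely one along this entire curve:
\begin{align}\label{eq:separatrix}
F(\tau,x)\ge w\quad\Longrightarrow\quad q(\tau,x)<1/2 .
\end{align}
By monotonicity in $x$, it suffices to check this when $F=w$. That equation reads $(1-w)Q(x)=wQ(\tau-x)$, and so $x>\tau-x$. Since the Gaussian hazard rate $\varphi/Q$ is strictly increasing,
\begin{align*}
\frac q{1-q}=\frac{w\varphi(\tau-x)}{(1-w)\varphi(x)}=\frac{(\varphi/Q)(\tau-x)}{(\varphi/Q)(x)}<1 .
\end{align*}

By \eqref{eq:separatrix} and compactness, there is $b_0\in(0,w/2)$, depending only on $w$, such that $\nu\ge b_0$ and $q(1-2q)/4\ge b_0$ on the set $\{0\le\tau\le1,\ |F-w|\le b_0\}$. Let $b\defn b_w\min\{1,\kappa_\star^{-2/3}\}$, where $b_w\in(0,b_0]$ satisfies
\begin{align}\label{eq:bw}
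2b_w+32b_w^3/b_0^2\le b_0^2 .
\end{align}
For $0<\delta\le b_0/2$, set $\zeta(\tau)\defn1-\chi(\tau)$ and
\begin{align*}
\Theta(\tau,x)\defn\chi\Big(\frac{w+2\delta-b\zeta(\tau)-F(\tau,x)}\delta\Big)+\frac{\zeta(\tau)}4 .
\end{align*}
This function is admissible and nonnegative. For large $M$ and $x>M/4$, we have $F(M,x)\le w+\delta$, so $\Theta(M,x)=1$. With $\Delta\defn\partial_x\Theta$, direct differentiation gives
\begin{align}\label{eq:super}
\partial_\tau\Theta+H^+(q,\Delta)=|\zeta'(\tau)|\Big(\frac{b\Delta}\nu-\frac14\Big)-\big(q\Delta-H^+(q,\Delta)\big).
\end{align}

We check that \eqref{eq:super} is nonpositive. Wherever $\Delta>0$ we have $q<1/2$, by \eqref{eq:separatrix} for $\tau\ge1$ and by the choice of $b_0$ for $\tau\le1$. Hence $q\Delta-H^+\ge0$ everywhere. The first term of \eqref{eq:super} can be positive only if $\tau<1$, $b>0$ and $\Delta>b_0/(4b)$. In that case $\kappa_\star<\infty$, and the first term is at most $2b\Delta/b_0$. On the other hand, Lemma~\ref{lem:two} and \eqref{eq:bw} give
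\begin{align*}
q\Delta-H^+(q,\Delta)\ge\frac{b_0\Delta}{1+\kappa_\star^2/\Delta^2}\ge\frac{b_0\Delta}{1+16b^2\kappa_\star^2/b_0^2}\ge\frac{2b\Delta}{b_0}.
\end{align*}
The first inequality also holds for $\kappa_\star=0$, where $H^+=0$.

Lemma~\ref{lem:compare}(i) now gives $\limsup a_T(x)\le1/4$ whenever $Q(x)\ge w+2\delta-b$. Therefore $\widehat w_\star\le w+2\delta-b$. Letting $\delta\downarrow0$ completes the proof.

\section{Proof of Theorem~\ref{thm:collapse}}

Write $\ell\defn\log n$. By enlarging $C$, we may assume that $n$ is large and $\varepsilon\ge\ell^{-1/2}$. For $t\ge2$, let $g_t(y)\defn f_t(\sqrt{1-\oa_t}\,y)$ as before.

Only one property of the loss is needed. If a label $L$ equals $0$ with probability $P>1/2$, then $0$ is the unique minimizer, because the triangle inequality gives
\begin{align}\label{eq:majority}
\E\,\dist(a,L)-\E\,\dist(0,L)\ge(2P-1)\,\dist(a,0).
\end{align}

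\paragraph{A potential function.}
Set $b\defn e^{-25}/6$, $\eta\defn b/(54\ell)$ and $\gamma\defn1/\log(1/\eta)\le1$. Define
\begin{align*}
\Omega_i(y)\defn\frac1{n\varepsilon}\exp\Big(\frac{\langle v_i,y\rangle_+^2}2\Big),\qquad
U(y)\defn\sum_{i=1}^n\Omega_i(y)^{1+\gamma},\qquad
b_t\defn b\exp\big(5\min\{s_t/\sqrt\ell,\,5\}\big).
\end{align*}
Then $b\le b_t\le b_{t-1}\le1/6$. Given $Y_t=y$, the posterior odds of $v_i$ against $0$ are
\begin{align}\label{eq:odds}
\frac{1-\varepsilon}{n\varepsilon}\exp\big(s_t\langle v_i,y\rangle-s_t^2/2\big)\le\Omega_i(y).
\end{align}
We show by induction on $t\ge2$ that
\begin{align}\label{eq:invariant}
U(y)\le b_t\quad\Longrightarrow\quad g_t(y)=0 .
\end{align}
Fix $y$ with $U(y)\le b_t$. Every $\Omega_i(y)$ is then at most one, so $\langle v_i,y\rangle\le\sqrt{2\ell}$.

\paragraph{Low noise levels.}
Suppose $s_t\ge4\sqrt\ell$. This includes $t=2$, since $s_1=\infty$. The odds in \eqref{eq:odds} sum to at most
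\begin{align*}
\varepsilon^{-1}\exp\big(s_t\sqrt{2\ell}-s_t^2/2\big)\le\varepsilon^{-1}n^{-2}<1 .
\end{align*}
Thus $X_0=0$ has posterior probability greater than $1/2$. On this event the label is $X_0=0$ if $t=2$, and $g_{t-1}(y)=0$ if $t>2$. By \eqref{eq:majority}, $g_t(y)=0$.

\paragraph{High noise levels.}
Suppose $s_t<4\sqrt\ell$, and put $h\defn s_{t-1}-s_t\le\ell^{-1/2}$. Call $i$ \emph{heavy} if $\Omega_i(y)>\eta$. The heavy atoms have total odds at most $\eta^{-\gamma}U(y)\le e/6<1$, and hence posterior mass below $1/2$. It suffices to show that every other atom gives the label $0$. This is clear for the atom at the origin.

Consider an index $j$ that is not heavy. Moving from $y$ to $y+hv_j$ increases $\log\Omega_j$ by at most $h\sqrt{2\ell}+h^2/2\le2h\sqrt\ell$. For $i\ne j$, the inner product with $v_i$ increases by at most $h/\ell$, so $\log\Omega_i$ increases by at most $2h/\sqrt\ell$. Using $e^{4z}-1\le54z$ for $0\le z\le1$, we obtain
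\begin{align*}
U(y+hv_j)\le e^{4h/\sqrt\ell}U(y)+\eta\big(e^{4h\sqrt\ell}-1\big)\le e^{4h/\sqrt\ell}b_t+\frac{bh}{\sqrt\ell}\le e^{5h/\sqrt\ell}b_t=b_{t-1}.
\end{align*}
By the induction hypothesis, $g_{t-1}(y+hv_j)=0$. This proves \eqref{eq:invariant}.

\paragraph{The initial noise.}
It remains to bound $\Prob(U(Z)>b)$. Let $z\defn\sqrt{2\log(n\varepsilon)}\ge\sqrt\ell$. Split according to whether $\langle v_i,Z\rangle$ exceeds $z$, is negative, or lies in $[0,z]$. This gives
\begin{align*}
\E\min\big\{1,\Omega_i(Z)^{1+\gamma}\big\}\le Q(z)+e^{-(1+\gamma)z^2/2}+\varphi(z)\int_0^ze^{-\gamma z(z-v)/2}\,\rd v\le\frac{Ce^{-z^2/2}}{\gamma z}=\frac C{n\varepsilon\gamma z}.
\end{align*}
Markov's inequality applied to $\min\{1,U(Z)\}$ now yields
\begin{align*}
\Prob\big(f_T(X_T)\ne0\big)\le\Prob\big(U(Z)>b\big)\le\frac C{b\,\varepsilon\gamma z}\le\frac{C\log\log n}{\varepsilon\sqrt{\log n}},
\end{align*}
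as claimed.

\section{Discussion}

We have shown that a robust loss changes the distribution that consistency training converges to, even with unlimited data, capacity and computation. For the standard family of such losses, the bias vanishes on all bounded targets exactly when $cT\to\infty$. In the mixtures studied here it works against rare modes, and it can remove almost all of them.

The analysis points to two safeguards. Choosing $c$ of order at least $T^{-1/2}$ reduces the bias in Theorem~\ref{thm:threshold} to the order $1/T$ of the discretization term. Alternatively, one can weight the squared loss by a positive function of $(X_t,t)$ alone, such as the inverse of a predicted residual size. The minimizer then remains the conditional mean.

Several questions remain open. The constant in Theorem~\ref{thm:threshold}(a) does not depend on $d$, but it grows exponentially in $(SR)^2$. It would be useful to obtain polynomial constants under the Lipschitz assumption of \citet{li2024}. The proof of Theorem~\ref{thm:mixture} uses convexity of the loss and does not cover $p>1/2$. Finally, our results concern exact population minimizers. They do not measure the reduction in gradient variance that motivates robust losses, and weighing that gain against the bias requires a theory for finite samples and finite networks.

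\appendix

\section{Proof of auxiliary results}\label{sec:aux}

\subsection{Proof of Lemma~\ref{lem:two}}

A minimizer lies in $[0,\Delta]$, so it has the form $\theta\Delta$ with $\theta\in[0,1]$. If $\theta>1/2$, replacing $\theta$ by $1-\theta$ lowers the objective, because $q<1/2$. Hence $\theta\le1/2$. The first-order condition is
\begin{align*}
\theta(1-q)=Jq(1-\theta),\qquad J\defn\bigg(\frac{c^2+\theta^2\Delta^2}{c^2+(1-\theta)^2\Delta^2}\bigg)^p\le1 .
\end{align*}
It can be rewritten as $q-\theta=q(1-\theta)(1-J)$, and in particular $\theta\le q$. The upper bound follows from $J\ge(1+\Delta^2/c^2)^{-p}\ge1-p\Delta^2/c^2$. For the lower bound, note that
\begin{align*}
J^{1/p}=1-\frac{(1-2\theta)\Delta^2}{c^2+(1-\theta)^2\Delta^2}\le1-\frac{(1-2q)\Delta^2}{c^2+\Delta^2},
\end{align*}
and use $1-(1-z)^p\ge\min\{p,1\}z$ for $0\le z\le1$.

\subsection{Proof of Lemma~\ref{lem:flow}}

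The function $m_s$ and its first two spatial derivatives are posterior cumulants of $X_0$ multiplied by powers of $s$. Their operator norms are thus bounded in terms of $(S,R)$. By Gr\"onwall's inequality, the same is true of $\nabla G_t$ and $\nabla^2G_t$. A Taylor expansion around the posterior mean gives
\begin{align*}
\big\|P_tG_{t-1}(y)-G_{t-1}\big(y+hm_{s_t}(y)\big)\big\|_2\le Ch^2 .
\end{align*}
Let $y_s$ solve \eqref{eq:ode} with $y_{s_t}=y$. Then $G_t(y)=G_{t-1}(y_{s_{t-1}})$, and
\begin{align*}
\big\|y_{s_{t-1}}-y-hm_{s_t}(y)\big\|_2\le h\int_{s_t}^{s_{t-1}}\big(C+\|(\partial_sm_s)(y_s)\|_2\big)\,\rd s .
\end{align*}
Differentiating \eqref{eq:posterior} shows that $\partial_sm_s(y)$ is the posterior covariance of $X_0$ and $\langle X_0,y-sX_0\rangle$. Therefore
\begin{align*}
\|\partial_sm_s(y)\|_2\le2R\,\E\big[|\langle X_0,Z\rangle|\,\big|\,sX_0+Z=y\big].
\end{align*}
The right-hand side is at most $C(1+\|y\|_2)$, which proves the pointwise bound. If $y$ has the law of $Y_t$, then $y_s$ has the law of $sX_0+Z$. The expectation of the right-hand side at $y_s$ is then $2R\,\E|\langle X_0,Z\rangle|\le2R^2$, which proves the second bound.

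\subsection{Proof of Lemma~\ref{lem:posterior}}

For fixed $y$, formula \eqref{eq:posterior} gives
\begin{align*}
q_s(y+z)\,\mathcal Z(z)=q_s(y)\,e^{s\langle\cdot,z\rangle},\qquad\mathcal Z(z)\defn\int e^{s\langle x,z\rangle}q_s(y)(x)\,\Pdata(\rd x).
\end{align*}
Here $\mathcal Z(0)=1$, and $\nabla^i\mathcal Z(0)$ has norm at most $\Lambda^i$. Differentiating $j$ times at $z=0$ yields
\begin{align*}
\|\nabla^jq_s\|_\infty\le\Lambda^j+\sum_{i=1}^j\binom ji\Lambda^i\|\nabla^{j-i}q_s\|_\infty .
\end{align*}
By induction, the power series $[q_s]_r$ is dominated coefficient by coefficient by $e^{\Lambda r}/(2-e^{\Lambda r})$. For $\Lambda r\le1/4$, this function is at most $2$ and its derivative is at most $6\Lambda$. The third bound follows by integration, since $[q_s]_0=1$.

\subsection{Proof of Lemma~\ref{lem:late}}

We first record a bound that does not involve $\kappa$. If $L\ge0$ and $\Prob(L>0)\le1/2$, then
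\begin{align}\label{eq:ctr}
\ctr_t(L)\le2\E L .
\end{align}
Indeed, let $a=2\E L$. Concavity of $\psi_t$ on $[0,\infty)$ and $\psi_t(0)=0$ give $\E\psi_t(L/k)\le\frac12\psi_t(a/k)$. Hence $\E\psi_t((L-a)/k)\le-\frac12\psi_t(a/k)+\E\psi_t(L/k)\le0$.

The argument below is valid for every $w\in(0,1)$. The functions $x\mapsto1-a_t(u_t-x)$ satisfy \eqref{eq:scalar} with $1-w$ in place of $w$, and $u_{t_M}\to M$. It therefore suffices to prove the first assertion of the lemma.

For $t\le t_M$, put $y_t\defn M/4+\sqrt D\,\vartheta_t$. We have $\tau_t\ge M$ and $u_t\ge2\tau_t/\pi$. So for large $M$ and $D$,
\begin{align*}
y_t+2\le0.28\,\tau_t\le0.45\,u_t .
\end{align*}
For $x\le y_t+2$, it follows that
\begin{align}\label{e:small-q}
q(u_t,x)\le\frac w{1-w}e^{u_tx-u_t^2/2}\le Ce^{-\tau_t^2/50}\le\frac14,
\end{align}
where $C$ depends only on $w$. We show by induction that $a_t(x)\le(x-y_t)_++E_t$ for all $x$, where
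\begin{align*}
E_1\defn y_1/D,\qquad E_t\defn E_{t-1}+2Cke^{-\tau_t^2/50}+2he^{-D/2}.
\end{align*}
This is clear for $t=1$. If $x\ge y_t+2$, then \eqref{eq:global} gives $a_t(x)\le1+(x-y_t)/D\le x-y_t$. If $x<y_t+2$, then \eqref{eq:step} gives
\begin{align*}
(x'-y_{t-1})_+\le(x-y_t)_++L,\qquad L\defn k\xi+h\big(N-\sqrt D\big)_+ .
\end{align*}
By \eqref{e:small-q}, we have $\Prob(L>0)\le1/2$ and $\E L\le Cke^{-\tau_t^2/50}+he^{-D/2}$. The induction step now follows from \eqref{eq:ctr}.

The times $\tau_t$ have spacing $k\to0$, and so
\begin{align*}
E_{t_M}\le2C\int_{M-1}^\infty e^{-\tau^2/50}\,\rd\tau+o(1).
\end{align*}
Since $y_{t_M}\ge M/4$, the lemma follows.

\subsection{Proof of Lemma~\ref{lem:compare}}

We prove (i). Fix a large $M$, and put $B_t(x)\defn\Theta(\tau_t,x)+|x|/D$. By \eqref{eq:global}, $-|x|/D\le a_t(x)\le1+|x|/D$. Together with Lemma~\ref{lem:late} and the hypothesis on $\Theta(M,\cdot)$, this gives
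\begin{align}\label{eq:start}
\sup_x\big(a_{t_M}(x)-B_{t_M}(x)\big)\le\epsilon_M+o(1).
\end{align}

\paragraph{Expansion of one step.}
Let $t>t_M$. Then $\vartheta_t\le M/D$, so \eqref{eq:step} becomes
\begin{align*}
x'=x\cos h+k\xi+o(k)(1+|N|).
\end{align*}
By admissibility, the derivatives of $\Theta$ are bounded on $[0,M+1]\times\real$. Also, replacing $x$ by $x\cos h$ changes $\Theta$ and its first derivatives by $O(h^2)$, uniformly in $x$. Finally, $|x'|-|x|\le k+h|N|$. Taylor's formula therefore gives, uniformly in $x\in\real$ and $t>t_M$,
\begin{align}\label{eq:expand}
B_{t-1}(x')-B_t(x)\le k\mathcal R,\qquad\mathcal R\defn\partial_\tau\Theta(\tau_t,x)+\xi\,\partial_x\Theta(\tau_t,x)+o(1)(1+N^2),
\end{align}
where the $o(1)$ is deterministic.

\paragraph{The limit of the influence function.}
We can write $\Gamma_t=D^{-2}\sqrt{(c/h)^2+\beta_t^2\|N_\perp\|_2^2}$, where $\beta_t\defn(\cos h)^{t-2}\sin(h)/h\le1$ tends to one uniformly in $t$. Thus
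\begin{align*}
|\Gamma_t-\kappa|\le(1-\beta_t)\kappa+D^{-2}\big|\|N_\perp\|_2-\sqrt d\big|,\qquad
\E\frac{\kappa^2}{\Gamma_t^2}\le1+\frac d{\beta_t^2(d-3)}.
\end{align*}
The variable $\|N_\perp\|_2-\sqrt d$ is bounded in $L^2$, uniformly in $d$. If $\kappa_\star<\infty$, it follows that $\Gamma_t\to\kappa_\star$ in probability. If $\kappa_\star=\infty$, then $\kappa/\Gamma_t\to1$ in probability and this ratio is bounded in $L^2$.

\paragraph{The limit of one regression.}
We claim that $\ctr_t(k\mathcal R)\le o(k)$, uniformly in $x$ and $t>t_M$. Suppose instead that $\ctr_t(k\mathcal R)\ge\epsilon k$ along a subsequence, for some $\epsilon>0$ and some choices of $(t,x)$. Pass to a further subsequence on which $(\tau_t,x)$ converges in $[0,M]\times[-\infty,\infty]$ and
\begin{align*}
\big(\partial_\tau\Theta(\tau_t,x),\ \partial_x\Theta(\tau_t,x),\ q(u_t,x)\big)\longrightarrow(\alpha,\Delta,q).
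\end{align*}
The hypothesis on $\Theta$ implies $\alpha+H^+(q,\Delta)\le0$. When $x$ has a finite limit, this follows from $u_t-\tau_t\to0$. When $x\to\pm\infty$, it follows from $\Delta=0$ and $H^+(\cdot,0)=0$.

Choose $a\in(0,\epsilon)\setminus\{\alpha,\alpha+\Delta\}$. If $\kappa_\star<\infty$, bounded convergence gives
\begin{align*}
\E\psi_t(\mathcal R-a)\longrightarrow\frac{(1-q)(\alpha-a)}{\sqrt{(\alpha-a)^2+\kappa_\star^2}}+\frac{q(\alpha+\Delta-a)}{\sqrt{(\alpha+\Delta-a)^2+\kappa_\star^2}} .
\end{align*}
This limit is negative, because $a-\alpha>H^+(q,\Delta)$. If $\kappa_\star=\infty$, uniform integrability gives $\kappa\,\E\psi_t(\mathcal R-a)\to\alpha+q\Delta-a<0$. In both cases $\ctr_t(k\mathcal R)<ak$ eventually, which is a contradiction.

\paragraph{Conclusion.}
By \eqref{eq:expand}, the claim, and the order-preserving property of $\ctr_t$,
\begin{align*}
\sup_x\,(a_t-B_t)\le\sup_x\,(a_{t-1}-B_{t-1})+o(k),\qquad t>t_M .
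\end{align*}
There are at most $M/k+1$ such steps. Combining them with \eqref{eq:start} gives $\limsup a_T(x)\le\Theta(0,x)+\epsilon_M$, and letting $M\to\infty$ proves (i). Part (ii) follows by the same argument with $B_t(x)=\Theta(\tau_t,x)-|x|/D$, with $H^-$ in place of $H^+$, and with the inequalities reversed.

\end{document}
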